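\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\myparagraph}[1]{\medskip\noindent{\bf #1.}}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\LN}{\mathbf{L}_N}
\newcommand{\PN}{\mathbf{P}_N}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Generalization of Geometric Graph Neural Networks\\
via Energy Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

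\begin{abstract}
This paper gives a short proof of the generalization theorem of Wang,
Cervi\~no and Ribeiro. For a graph neural network (GNN) trained on one
geometric graph with $N$ nodes drawn from a $d$-dimensional manifold, the
optimal statistical and empirical risks differ by
$\mathcal{O}((\log(N/\delta)/N)^{1/(d+4)})$ with probability $1-\delta$.
We compare the graph Laplacian with its own average. The variance in this
comparison is at most the largest edge weight times the energy dissipated by
a heat flow, and that energy is at most the squared norm of the input. The
proof uses no eigenvalues, no differential geometry and no smoothness. It is
uniform over the filter coefficients and covers any fixed depth and any
bounded input. We also make explicit a condition on the loss that the original
statement omits and without which it is false. The $L_2$ loss and all
node-averaged Lipschitz losses satisfy it.
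\end{abstract}

\section{Introduction}

A graph neural network (GNN) is often trained on a single large graph and then
run on other graphs of the same origin. A standard model for this situation
draws the nodes at random from a manifold and joins those that lie within
distance $\epsilon$. Every output of the network then depends on the whole
sample, so the training loss is not an average of independent terms. Wang,
Cervi\~no and Ribeiro \cite[Theorem~1]{wcr} bound the resulting generalization
gap by first showing that the GNN approaches a manifold neural network (MNN).

Our contribution is a simpler proof of their bound. Both risks in the gap
refer to graphs with the same $N$ and the same $\epsilon$. It is therefore
enough to show that the GNN is close to \emph{some} deterministic function,
which may depend on $N$ and $\epsilon$. No limit has to be identified.

\myparagraph{GNN Generalization via Energy Dissipation}
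Let $R_E(\bH)$ be the loss on the sampled graph of the GNN with coefficients
$\bH\in\cH$, and let $R_S(\bH)=\E R_E(\bH)$ be its mean over the sample. The
quantity to be bounded is
\begin{equation}\label{eq:ga}
GA=\min_{\bH\in\cH}R_S(\bH)-\min_{\bH\in\cH}R_E(\bH),
\end{equation}
where a minimum that is not attained is read as an infimum.

\begin{informal}[Informal]
On an $\epsilon$-graph with $N$ i.i.d.\ nodes from a $d$-dimensional manifold,
with $\epsilon$ as in \cite{wcr}, it holds with probability at least
$1-\delta$ that
\[
|GA|=\mathcal{O}\left(\left(\frac{\log(N/\delta)}{N}\right)^{\frac1{d+4}}\right).
\]
\end{informal}

The filters are combinations of heat diffusions on the graph. We compare each
with the diffusion generated by the averaged Laplacian. At every node, the
error is driven by a sum of independent edge terms $w(x,y)(u(x)-u(y))$. If all
weights are at most $\omega$, the square of such a term is at most
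$\omega\cdot w(x,y)(u(x)-u(y))^2$, which is $\omega$ times the density of the
Dirichlet energy. Along a heat flow, this energy has a bounded time integral
however rough the input is. The error is thus of order
$\sqrt{\omega\log(N/\delta)}$, and for the $\epsilon$-graph this is the rate
above.

One correction to the statement in \cite{wcr} is needed. It places no
restriction on how the loss varies with the target, and in that generality it
fails. Assumption~\ref{as:target} supplies the restriction, and Remark~2 gives
the counterexample.

\myparagraph{Related Works and Significance}
The proof in \cite{wcr} imports the eigenvalue and eigenvector convergence
theorems of Calder and Garc\'ia Trillos \cite{calder}. It splits the filter
error into four spectral terms and sums them with Weyl's law. The analyses in
\cite{wcr2,johnson} are also spectral. The transferability inequality of Levie
et al.\ \cite{levie} avoids eigenvector perturbation. To reach the MNN with it,
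one still has to prove that the graph Laplacian is consistent with the manifold
Laplacian. This takes a variance estimate, a Taylor expansion on the manifold,
and regularity of the density and the eigenfunctions. Of these, we need only a
variance estimate.

Two recent papers are closest to ours. Cheng and Wu \cite{cheng} compare a
Gaussian-kernel random walk with the manifold heat semigroup by telescoping in
time. They allow bounded inputs and obtain a sampling error of the same order
as ours. Their result holds in the supremum norm and identifies the limit, and
its proof relies on the heat kernel parametrix and on smoothing estimates.
Keriven and Viegas \cite{kv} separate the estimation error
$\sup_\bH|R_S-R_E|$ from the passage to a limit, and bound it by bounded
differences and covering numbers under stability hypotheses. For MNNs they
quote an existing convergence theorem.

Several of our ingredients are known. The averaged, or nonlocal, Laplacian is
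the usual intermediate step in consistency proofs \cite{hein,gtm,calder}. Graph
diffusions are compared with nonlocal ones in \cite{medvedev,bungert}, and GNNs
are compared with networks of integral operators in \cite{kbv}. Duhamel's
formula, the energy identity and the covering argument are classical. The step
that we have not seen in this literature is to bound the sampling variance by
the dissipated energy, which is what removes the geometry. The only results we
import are two general concentration inequalities for independent variables.

\myparagraph{Organization}
Section~\ref{sec:pre} defines the two networks and recalls these inequalities.
Section~\ref{sec:main} states the comparison and the generalization theorem and
relates our hypotheses to those of \cite{wcr}. Section~\ref{sec:con} closes the
paper, and the appendices contain the proofs.

\section{Preliminaries}\label{sec:pre}

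Let $(\cM,\mu)$ be a probability space, let $N\ge2$, and let
$w:\cM\times\cM\to[0,\omega]$ be symmetric. All functions are assumed
measurable. In the geometric setting of \cite{wcr}, $\cM$ is a compact
$d$-dimensional submanifold of a Euclidean space and
\begin{equation}\label{eq:eps}
w(x,y)=\omega\,\mathbf{1}\{|x-y|\le\epsilon\},\qquad
\omega=\frac{\alpha_d}{(d+2)N\epsilon^{d+2}},
\end{equation}
with $\alpha_d$ the volume of the unit ball of $\R^d$.

\subsection{Graph Convolutions and Graph Neural Networks}

Draw $X_N=(x_1,\dots,x_N)$ from $\mu^N$. A function $u$ on $\cM$ gives the
graph signal $\PN u=(u(x_i))_{i=1}^N$. Graph signals carry the $L^2(X_N)$ norm
$\|\bu\|^2=\frac1N\sum_i[\bu]_i^2$, so that $\|\PN u\|\le\|u\|_\infty$. The
graph Laplacian
\[
[\LN\bu]_i=\sum_{j\ne i}w(x_i,x_j)\big([\bu]_i-[\bu]_j\big)
\]
is symmetric and positive semidefinite. Hence $\|e^{-t\LN}\bu\|\le\|\bu\|$ for
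$t\ge0$.

A filter has frequency response
$\hat h(\lambda)=\sum_{k=0}^{K-1}h_ke^{-k\lambda}$ and acts as $\hat h(\LN)$.
Given a pointwise nonlinearity $\sigma$, layer $l=1,\dots,L$ of a GNN computes
the features
\begin{equation}\label{eq:gnn}
\bx_l^p=\sigma\Bigg(\sum_{q=1}^{F_{l-1}}\sum_{k=0}^{K-1}
h_k^{lpq}\,e^{-k\LN}\bx_{l-1}^q\Bigg),\quad 1\le p\le F_l,
\end{equation}
where $F_0=F_L=1$. The coefficients form a vector $\bH\in\cH\subset\R^P$, and
$\bm\Phi(\bH,\LN,\bx)$ is the output on input $\bx$.

\subsection{Averaged Convolutions and Averaged Networks}

Fixing one node and averaging over the other $N-1$ turns $\LN$ into
\begin{equation}\label{eq:A}
\cA u(x)=(N-1)\int w(x,y)\big(u(x)-u(y)\big)\,d\mu(y).
\end{equation}
This is a bounded operator on the bounded functions with the supremum norm, so
$e^{-t\cA}$ is defined by its power series. Put $a=N\omega$. Then
$(aI-\cA)u(x)$ combines values of $u$ with nonnegative weights of total mass
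$a$. Since $e^{-t\cA}=e^{-ta}e^{t(aI-\cA)}$, we get
\begin{equation}\label{eq:max}
\|e^{-t\cA}u\|_\infty\le\|u\|_\infty,\qquad t\ge0.
\end{equation}
The \emph{averaged network} $\bm\Phi(\bH,\cA,f)$ is \eqref{eq:gnn} with $\cA$
in place of $\LN$ and a function $f$ as input. Its features $f_l^p$ are
functions on $\cM$ that do not depend on the sample.

\subsection{Concentration Inequalities}

The first inequality is Bernstein's, in the Hilbert space form due to Pinelis
\cite{pinelis}; see \cite[Lemma~2]{smale}. Let $\xi_1,\dots,\xi_n$ be i.i.d.\
in a separable Hilbert space, with $\|\xi_j\|\le b$ and
$\sum_j\E\|\xi_j\|^2\le v$. For $\tau>0$, with probability at least
$1-2e^{-\tau}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_{j}(\xi_j-\E\xi_j)\Big\|\le\sqrt{2v\tau}+2b\tau.
\end{equation}

The second is concentration in the Hamming distance $d_H$, the number of
coordinates in which two samples differ
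\cite[Proposition~2.1.1]{talagrand}. If $\mu^N(S)\ge1/2$ and $\tau>0$, then
\begin{equation}\label{eq:ham}
\mathbb{P}\big(d_H(X_N,S)\ge\sqrt{N\tau}\big)\le2e^{-\tau}.
\end{equation}

\section{Comparison and Generalization Analysis of GNNs via Averaged Networks}
\label{sec:main}

Fix an input signal $f$, a target signal $g$ and an architecture.

\begin{assumption}[Bounded signals and coefficients]\label{as:bdd}
The functions $f$ and $g$ and the set $\cH$ are bounded.
\end{assumption}

\begin{assumption}[Normalized Lipschitz nonlinearity]\label{as:sigma}
The function $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$.
\end{assumption}

The letter $C$ denotes constants that depend only on the architecture and on
the bounds in our assumptions. They do not depend on $N$, $w$, $\bH$, $\tau$ or
$\delta$. The operators $e^{-k\LN}$ and $e^{-k\cA}$ are contractions for
$\|\cdot\|$ and $\|\cdot\|_\infty$ respectively. Induction over the layers of
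\eqref{eq:gnn} therefore gives, in these norms and for every sample:
\begin{equation}\label{eq:lip}
\begin{gathered}
\text{each feature of either network has norm at most $C$}\\
\text{and is a $C$-Lipschitz function of $\bH\in\cH$.}
\end{gathered}
\end{equation}

\subsection{Comparison of GNNs with Averaged Networks}

The main estimate sees the graph only through the bound $\omega$ on its
weights. It is proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:heat}
Let $u$ be a bounded function on $\cM$ and let $\tau>0$. With probability at
least $1-3Ne^{-\tau}$, for all $t\in[0,K]$,
\[
\|e^{-t\LN}\PN u-\PN e^{-t\cA}u\|\le9K\|u\|_\infty\sqrt{\omega\tau}.
\]
\end{proposition}

Since $u$ need only be bounded, the estimate applies to hidden features as well
as to the input.

\begin{corollary}\label{cor:net}
Under Assumptions~\ref{as:bdd} and~\ref{as:sigma}, fix $\bH\in\cH$ and
$\tau>0$. With probability at least $1-CNe^{-\tau}$,
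\[
\|\bm\Phi(\bH,\LN,\PN f)-\PN\bm\Phi(\bH,\cA,f)\|\le C\sqrt{\omega\tau}.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:heat} to each of the deterministic functions
$f_l^q$, and put $\Delta_l=\max_q\|\bx_l^q-\PN f_l^q\|$. As $e^{-k\LN}$ is a
contraction,
\[
\|e^{-k\LN}\bx_l^q-\PN e^{-k\cA}f_l^q\|\le\Delta_l+C\sqrt{\omega\tau}.
\]
The map $\sigma$ is $1$-Lipschitz and commutes with $\PN$, so
$\Delta_{l+1}\le C(\Delta_l+\sqrt{\omega\tau})$. Finally, $\Delta_0=0$.
\end{proof}

\subsection{Generalization of GNNs}

For a loss $\ell:\R^N\times\R^N\to[0,\infty)$, the risks in \eqref{eq:ga} are
\[
R_E(\bH)=\ell\big(\bm\Phi(\bH,\LN,\PN f),\PN g\big),\quad R_S=\E R_E.
\]

\begin{assumption}[Normalized Lipschitz loss]\label{as:loss}
For every $\by$, the map $\ell(\cdot,\by)$ is $1$-Lipschitz for $\|\cdot\|$ and
vanishes at $\by$.
\end{assumption}

\begin{assumption}[Few labels have little effect]\label{as:target}
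For every $B$ there is $C_B$, independent of $N$, such that
\[
|\ell(\bu,\by)-\ell(\bu,\by')|\le C_B\sqrt{n/N}
\]
whenever $\bu,\by,\by'\in[-B,B]^N$ and $\by,\by'$ differ in $n$ entries.
\end{assumption}

Assumption~\ref{as:target} holds with $C_B=2B$ if $\ell$ is also $1$-Lipschitz
in its second argument. This covers the $L_2$ loss $\|\bu-\by\|$, and every
loss satisfying Assumption~\ref{as:loss} that is symmetric or depends only on
$\bu-\by$. It also holds with $C_B=2B$ for node averages
$\frac1N\sum_i\ell_0([\bu]_i,[\by]_i)$ in which $\ell_0(\cdot,y)\ge0$ is
$1$-Lipschitz and vanishes at $y$, because each summand then lies in $[0,2B]$.
We use the assumption only in the next lemma, which involves no graph.

\begin{lemma}\label{lem:loss}
Under Assumptions~\ref{as:loss} and~\ref{as:target}, suppose that
$\|u\|_\infty,\|g\|_\infty\le B$, and let $m$ be a median of
$Z=\ell(\PN u,\PN g)$. For $\tau>0$, with probability at least $1-4e^{-\tau}$,
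\[
|Z-m|\le(2B+C_B)(\tau/N)^{1/4}.
\]
\end{lemma}

\begin{proof}
Changing $n$ sample points changes $Z$ by at most $(2B+C_B)\sqrt{n/N}$. By
\eqref{eq:ham}, with the stated probability $X_N$ is within Hamming distance
$\sqrt{N\tau}$ of both $\{Z\le m\}$ and $\{Z\ge m\}$.
\end{proof}

Corollary~\ref{cor:net} and Lemma~\ref{lem:loss} place $R_E(\bH)$ near a
deterministic number, and hence near its mean. Appendix~\ref{app:thm} makes
this uniform in $\bH$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:bdd}--\ref{as:target} hold and let $\delta\in(0,1)$.
With probability at least $1-\delta$,
\begin{align}
|GA|&\le\sup_{\bH\in\cH}|R_S(\bH)-R_E(\bH)|\nonumber\\
&\le C\sqrt{\omega\log(N/\delta)}
+C\left(\frac{\log(N/\delta)}{N}\right)^{\frac14}.\label{eq:general}
\end{align}
In particular, for the geometric graph \eqref{eq:eps} with
$\epsilon\ge c\,(\log(N/\delta)/N)^{1/(d+4)}$ and $c>0$,
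\begin{equation}\label{eq:rate}
|GA|\le C'\left(\frac{\log(N/\delta)}{N}\right)^{\frac1{d+4}},
\end{equation}
where $C'$ may depend in addition on $c$ and $d$.
\end{theorem}

\myparagraph{Remark 1}
The bound \eqref{eq:rate} for one layer and one feature gives
\cite[Theorem~1]{wcr}. Assumptions~\ref{as:sigma} and~\ref{as:loss} are the two
assumptions of that paper, and the rest of its setting matches ours as follows.
\begin{itemize}
\item \emph{Signals.} Its input is bandlimited, hence a finite combination of
eigenfunctions of an elliptic operator on a compact manifold, hence bounded.
Its Appendix~C takes the target to be bounded.
\item \emph{Filters.} Its Appendix~A applies the same response $\hat h$ on the
graph and on the manifold, as we do in \eqref{eq:gnn}. The graph shift is thus
$e^{-\LN}$; a nonzero polynomial in $\LN$ itself cannot be low-pass.
\item \emph{Coefficients.} Its low-pass condition is used in the form
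$|\hat h(\lambda)|\le C\lambda^{-d}$, with one constant for all filters. This
bounds $\hat h(1),\dots,\hat h(K)$. These values determine
$h_0,\dots,h_{K-1}$ through an invertible Vandermonde matrix, so $\cH$ is
bounded.
\item \emph{Norm and radius.} Its Appendix~A uses
$\|\PN f\|\to\|f\|_{L^2(\mu)}$, which is our normalization. The lower bound on
$\epsilon$ is the one in its Proposition~2.
\end{itemize}
For general $L$ and $F_l$, Theorem~\ref{thm:main} also proves the extension
announced in \cite[Remark~1]{wcr}.

\myparagraph{Remark 2}
Assumption~\ref{as:target} is not stated in \cite{wcr}, where the concentration
in Lemma~\ref{lem:loss} is attributed to Chebyshev's inequality. The theorem is
false if the assumption is simply dropped. Take $f=0$, so that every output is
zero, and let $g=\pm1$ on two sets of measure $1/2$. Put
$\ell(\bu,\by)=\gamma(\by)\|\bu-\by\|$, where $\gamma(\by)=1$ if
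$\sum_i[\by]_i>0$ and $\gamma(\by)=1/2$ otherwise. This loss satisfies
Assumption~\ref{as:loss}. For odd $N$, the risk $R_E=\gamma(\PN g)$ takes each
of its two values with probability $1/2$. So $GA=1/4$ with probability $1/2$,
however large $N$ is.

\subsection{Generalization Gap and Graph Radius Relationship}

Write $s=\log(N/\delta)/N$. For geometric graphs, \eqref{eq:general} reads
\[
|GA|=\mathcal{O}\Big(\sqrt{s/\epsilon^{d+2}}+s^{1/4}\Big)
\quad\text{for every }\epsilon>0.
\]
The exponent $1/(d+4)$ thus comes from the choice
$\epsilon\asymp s^{1/(d+4)}$. The bound still tends to zero for smaller radii
as long as $\epsilon^{d+2}/s\to\infty$ and $s\to0$. For
$\epsilon\ge s^{1/(2d+4)}$ it is $\mathcal{O}(s^{1/4})$ in every dimension.
These statements concern only the gap, since the optimal risks themselves
change with $\epsilon$.

\section{Conclusion}\label{sec:con}

We proved the generalization bound for geometric GNNs by comparing the graph
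Laplacian with its average and bounding the variance by dissipated energy. The
manifold enters only through the value of the largest edge weight. The argument
does not show that GNNs converge to MNNs. That is a separate question about the
bias of the averaged Laplacian, and the generalization gap does not depend on
it.

\begin{thebibliography}{15}

\bibitem{wcr}
Z.~Wang, J.~Cervi\~no, and A.~Ribeiro, ``Generalization of geometric graph
neural networks with Lipschitz loss functions,'' arXiv:2409.05191, 2024.

\bibitem{calder}
J.~Calder and N.~Garc\'ia Trillos, ``Improved spectral convergence rates for
graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs,'' \emph{Appl.
Comput. Harmon. Anal.}, vol.~60, pp. 123--175, 2022.

\bibitem{wcr2}
Z.~Wang, J.~Cervi\~no, and A.~Ribeiro, ``A manifold perspective on the
statistical generalization of graph neural networks,'' arXiv:2406.05225, 2024.

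\bibitem{johnson}
D.~R. Johnson, J.~A. Chew, S.~Viswanath, E.~De~Brouwer, D.~Needell,
S.~Krishnaswamy, and M.~Perlmutter, ``Manifold filter-combine networks,''
arXiv:2307.04056, 2023.

\bibitem{levie}
R.~Levie, W.~Huang, L.~Bucci, M.~Bronstein, and G.~Kutyniok, ``Transferability
of spectral graph convolutional neural networks,'' \emph{J. Mach. Learn. Res.},
vol.~22, no. 272, pp. 1--59, 2021.

\bibitem{cheng}
X.~Cheng and N.~Wu, ``Learning manifold diffusion semigroups from graph
transition matrices,'' arXiv:2605.25383, 2026.

\bibitem{kv}
N.~Keriven and Y.~Viegas, ``A theory of inductive node-level generalization
from a single large graph,'' arXiv:2611.30937, 2026.

\bibitem{hein}
M.~Hein, J.-Y. Audibert, and U.~von Luxburg, ``Graph Laplacians and their
convergence on random neighborhood graphs,'' \emph{J. Mach. Learn. Res.},
vol.~8, 2007.

\bibitem{gtm}
N.~Garc\'ia Trillos and R.~Murray, ``A maximum principle argument for the
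uniform convergence of graph Laplacian regressors,'' \emph{SIAM J. Math. Data
Sci.}, vol.~2, no.~3, pp. 705--739, 2020.

\bibitem{medvedev}
G.~S. Medvedev, ``The nonlinear heat equation on $W$-random graphs,''
arXiv:1305.2167, 2013.

\bibitem{bungert}
L.~Bungert, J.~Calder, M.~Mihailescu, K.~Houssou, and A.~Yuan, ``Convergence
rates for Poisson learning to a Poisson equation with measure data,''
arXiv:2407.06783, 2024.

\bibitem{kbv}
N.~Keriven, A.~Bietti, and S.~Vaiter, ``Convergence and stability of graph
convolutional networks on large random graphs,'' in \emph{Advances in Neural
Information Processing Systems}, vol.~33, 2020.

\bibitem{pinelis}
I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach
spaces,'' \emph{Ann. Probab.}, vol.~22, no.~4, pp. 1679--1706, 1994.

\bibitem{smale}
S.~Smale and D.-X. Zhou, ``Learning theory estimates via integral operators and
their approximations,'' \emph{Constr. Approx.}, vol.~26, pp. 153--172, 2007.

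\bibitem{talagrand}
M.~Talagrand, ``Concentration of measure and isoperimetric inequalities in
product spaces,'' \emph{Publ. Math. IH\'ES}, vol.~81, pp. 73--205, 1995.

\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:heat}}\label{app:prop}

By scaling, assume $\|u\|_\infty=1$. Put $u_t=e^{-t\cA}u$, so that $|u_t|\le1$
by \eqref{eq:max}. The quantity to be bounded is at most $2$, so we may also
assume $\omega\tau\le1$.

\myparagraph{Energy}
Define
\[
\Gamma(x)=(N-1)\int_0^K\!\!\int w(x,y)\big(u_t(x)-u_t(y)\big)^2d\mu(y)\,dt.
\]
Then $0\le\Gamma\le4KN\omega$. By the symmetry of $w$ and the equation
$\partial_tu_t=-\cA u_t$,
\begin{equation}\label{eq:energy}
\int\Gamma\,d\mu=2\int_0^K\!\!\int u_t\,\cA u_t\,d\mu\,dt
=\int(u_0^2-u_K^2)\,d\mu\le1.
\end{equation}

\myparagraph{Duhamel's formula}
Let $\br(t)=\LN\PN u_t-\PN\cA u_t$, with entries $r_i(t)$. The derivative of
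$e^{-(t-t')\LN}\PN u_{t'}$ with respect to $t'$ is $e^{-(t-t')\LN}\br(t')$.
Integrate over $[0,t]$, and use the contraction property and the
Cauchy--Schwarz inequality. For all $t\le K$ this gives
\begin{equation}\label{eq:duhamel}
\|\PN u_t-e^{-t\LN}\PN u\|^2\le\frac KN\sum_{i=1}^N\|r_i\|_{L^2[0,K]}^2.
\end{equation}

\myparagraph{Variance}
Condition on $x_i$. By \eqref{eq:A}, $r_i=\sum_{j\ne i}(\xi_j-\E\xi_j)$, where
the functions
\[
\xi_j(t)=w(x_i,x_j)\big(u_t(x_i)-u_t(x_j)\big)
\]
are i.i.d.\ in $L^2[0,K]$. Their norms are at most $2\omega\sqrt K$. Since
$w^2\le\omega w$, we have
$\sum_{j\ne i}\E\|\xi_j\|_{L^2[0,K]}^2\le\omega\Gamma(x_i)$. By
\eqref{eq:bern}, except with probability $2e^{-\tau}$,
\begin{align}
\|r_i\|_{L^2[0,K]}^2
&\le\Big(\sqrt{2\omega\tau\Gamma(x_i)}+4\sqrt K\,\omega\tau\Big)^2\nonumber\\
&\le\omega\tau\big(4\Gamma(x_i)+32K\big).\label{eq:ri}
\end{align}
Next apply \eqref{eq:bern}, without conditioning, to the scalars
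$\Gamma(x_i)/N$. By \eqref{eq:energy} we may take $b=v=4K\omega$. Except with
probability $2e^{-\tau}$,
\begin{equation}\label{eq:avg}
\frac1N\sum_{i=1}^N\Gamma(x_i)\le1+\sqrt{8K\omega\tau}+8K\omega\tau\le12K.
\end{equation}
The $N+1$ exceptional events have total probability at most
$2(N+1)e^{-\tau}\le3Ne^{-\tau}$. Outside them, \eqref{eq:ri} and \eqref{eq:avg}
bound the right side of \eqref{eq:duhamel} by $80K^2\omega\tau$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

Let $\tau\ge1$ and $\eta=\sqrt{\omega\tau}+(\tau/N)^{1/4}$, so that
$\eta\ge1/N$. Fix $\bH\in\cH$, and let $m$ be the median in
Lemma~\ref{lem:loss} for $u=\bm\Phi(\bH,\cA,f)$. That lemma,
Corollary~\ref{cor:net} and Assumption~\ref{as:loss} give
\[
\mathbb{P}\big(|R_E(\bH)-m|>C\eta\big)\le CNe^{-\tau}.
\]
Both $R_E(\bH)$ and $m$ lie in $[0,C]$, by \eqref{eq:lip} and
$\ell(\bu,\by)\le\|\bu-\by\|$. Taking expectations therefore gives
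$|R_S(\bH)-m|\le C(\eta+Ne^{-\tau})$. Hence, except with probability
$CNe^{-\tau}$,
\begin{equation}\label{eq:fixed}
|R_S(\bH)-R_E(\bH)|\le C(\eta+Ne^{-\tau}).
\end{equation}

The bounded set $\cH\subset\R^P$ contains a $1/N$-net of at most $CN^P$ points.
So \eqref{eq:fixed} holds on the whole net except with probability
$C_1N^{P+1}e^{-\tau}$, for some constant $C_1\ge e$. Choose
\[
\tau=\log(C_1N^{P+1}/\delta)\le C\log(N/\delta).
\]
The exceptional probability is then at most $\delta$, and
$Ne^{-\tau}\le1/N\le\eta$. By \eqref{eq:lip} and Assumption~\ref{as:loss}, both
risks are $C$-Lipschitz in $\bH$. Passing from the net to $\cH$ thus costs at
most $C/N\le C\eta$. Since two infima differ by at most the supremum of the
difference, \eqref{eq:general} follows.

For \eqref{eq:rate}, put $s=\log(N/\delta)/N$. If $s>1$, the claim holds
because the risks are bounded. If $s\le1$, then $s^{1/4}\le s^{1/(d+4)}$, and
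\eqref{eq:eps} with $\epsilon\ge cs^{1/(d+4)}$ gives
\[
\omega\log(N/\delta)=\frac{\alpha_d\,s}{(d+2)\,\epsilon^{d+2}}
\le\frac{\alpha_d}{(d+2)\,c^{d+2}}\;s^{\frac2{d+4}}.
\]
Substituting both bounds into \eqref{eq:general} proves \eqref{eq:rate}. \qed

\end{document}
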